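\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\e}{\mathbf{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Optimal Binary Signaling in Any Dimension for Classes of $N$ Sensor Gaussian MAC Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary source is observed by $N$ conditionally independent binary sensors, which report over a Gaussian multiple access channel (MAC) using binary constellations in $\R^d$ with individual power budgets. The design with the least error probability was known for two symmetric sensors and $d=1$. We determine all optimal designs, for every $d$ and all budgets, when the best fusion rule for the sensor bits is constant, is the AND or OR of all sensors or of all but one, or is the majority vote of a three sensor network. These cases include every two sensor network. In each of them one dimension suffices, and unless the rule is constant, orthogonal signaling is strictly worse. The list is essentially complete: almost every other network has budgets at which two dimensions strictly outperform one. Without restricting the fusion rule, we also find the optimal designs for any number of identical sensors with equal budgets, and for unequal sensors under an explicit low signal-to-noise ratio (SNR) condition.
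\end{abstract}

\begin{IEEEkeywords}
Decision fusion, multiple access channel, vector constellations, power allocation, error probability, stochastic ordering.
\end{IEEEkeywords}

\section{Introduction}
Sensors that watch the same event can share a wireless channel to their advantage, since their signals tend to add coherently. The fusion center then sees only a noisy sum, in which a loud but unreliable sensor can mask a reliable one. This paper asks how the signals should be chosen to minimize the probability of a wrong decision.

When the fusion center has the sensor bits themselves, the best decision is the weighted vote of Chair and Varshney~\cite{CV}. Over a MAC, most results concern asymptotic or surrogate criteria. Error exponents are studied in~\cite{LS,LED,CL}, and the deflection coefficient is optimized in~\cite{TD}.

The closest work is by Sardellitti, Takahara and Alajaji. In~\cite{STA} they minimize the exact error probability over one dimensional constellations, for two sensors that see the source through binary symmetric channels. They find three cases, in the last of which the noisier sensor may have to leave power unused. Their simulations show this design beating orthogonal signaling, and they propose $N$ sensors as a further problem. In~\cite{NOMA} they treat two antipodal planar constellations and a uniform source. They choose the angle between the constellations by minimizing an upper bound, and leave open whether the minimized bound is the true optimum.

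We extend the theorem of~\cite{STA} to constellations of any dimension and to asymmetric sensors, and we extend each of its three cases to any number of sensors. A fourth case appears for three sensors. This proves the advantage over orthogonal signaling observed in~\cite{STA} and answers the question of~\cite{NOMA}. We then show that, apart from a null set of source and sensor parameters, these four cases are the only ones in which one dimension is optimal for all power budgets. Outside them we solve several families, including identical sensors with equal budgets at every SNR. We do not solve every $N$ sensor network at every budget.

The proofs rest on one lower bound, which splits the detection problem into tests between pairs of points. Pairwise bounds are classical~\cite{Forney}, and couplings have been used to bound classification error in~\cite{BCM}. Our inequality for a single pair is the Neyman--Pearson lemma, in the form used for Gaussian differential privacy~\cite{DRS}. The idea of aligning two conditional decision boundaries comes from~\cite[Theorem~14]{STA}. The new step is to choose the pairs by a monotone coupling of the two posterior laws of the sensor bits at the decision boundary, which makes the bound exact.

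Section~\ref{model} sets up the model and Section~\ref{summary} states the results, which are proved in Section~\ref{proofs} and the appendices. Section~\ref{examples} contains comparisons and examples, and Section~\ref{concl} lists what remains open.

\section{System Model}\label{model}
\subsection{Source and Sensors}
The source $X\in\{0,1\}$ has probabilities $p_h\triangleq\Pr(X=h)>0$. The sensor bits $X_1,\dots,X_N$ are independent given $X$, with $\theta_{i,h}\triangleq\Pr(X_i=1\mid X=h)$ and $0<\theta_{i,0}<\theta_{i,1}<1$. Sensor $i$ is \emph{symmetric} if $\theta_{i,0}=1-\theta_{i,1}=\epsilon_i$. We number the sensors so that their reliabilities
\begin{equation*}
w_i\triangleq\ln\frac{\theta_{i,1}(1-\theta_{i,0})}{\theta_{i,0}(1-\theta_{i,1})}
\end{equation*}
satisfy $w_1\ge\dots\ge w_N>0$. Our interest is in $N\ge2$, but $N=1$ occurs inside the proofs.

Sensor $i$ has a constellation $\{c_{0,i},c_{1,i}\}\subset\R^d$ and sends $S_i=c_{X_i,i}$, subject to $E\|S_i\|^2\le P_i^{\max}$, where $P_i^{\max}>0$.

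\subsection{Channel Model}
The fusion center receives $\sum_iS_i$ plus independent Gaussian noise of covariance $\sigma^2I_d$, where $\sigma^2=N_0/2$. As in~\cite[Theorem~1]{STA}, translations do not affect the error probability, so only the vectors $u_i\triangleq(c_{1,i}-c_{0,i})/\sigma$ matter. With $q_i\triangleq\Pr(X_i=1)$,
\begin{equation*}
E\|S_i\|^2=\|ES_i\|^2+\sigma^2q_i(1-q_i)\|u_i\|^2 .
\end{equation*}
A \emph{design} $u=(u_1,\dots,u_N)$ is therefore feasible exactly when
\begin{equation}\label{Ddef}
\|u_i\|\le D_i\triangleq\sqrt{\frac{P_i^{\max}}{\sigma^2q_i(1-q_i)}}\quad\text{for all }i,
\end{equation}
and it is realized by $c_{0,i}=-\sigma q_iu_i$, $c_{1,i}=\sigma(1-q_i)u_i$. In~\cite{STA} the power is averaged with $p_1$ in place of $q_i$. Our results are stated in terms of the $D_i$, so they hold under either convention.

The scalar design $D=(D_1,\dots,D_N)$ is called \emph{full power}. For a pattern $x\in\{0,1\}^N$ we write $u\cdot x\triangleq\sum_ix_iu_i$. After normalization, the received signal for the pattern $x$ is $R=u\cdot x+Z$, with $Z$ standard Gaussian in $\R^d$.

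\subsection{Maximum-a-Posteriori Detection}
Let $m_h(x)$ be the probability that $X=h$ and the pattern is $x$. Let $\zero$ and $\one$ be the constant patterns and $\e_i$ the $i$th unit pattern. Put
\begin{align*}
\mu(x)&\triangleq m_1(x)-m_0(x),\\
L(x)&\triangleq\ln\frac{m_1(x)}{m_0(x)}=L(\zero)+w\cdot x .
\end{align*}
The functions $\mu$ and $L$ have the same sign. A \emph{best fusion rule} is a Boolean function that equals $1$ where $L>0$ and $0$ where $L<0$~\cite{CV}.

A detector that outputs $1$ on $A\subseteq\R^d$ errs with probability
\begin{equation}\label{err}
p_1-\sum_x\mu(x)\Pr(u\cdot x+Z\in A).
\end{equation}
The maximum-a-posteriori (MAP) detector minimizes this over $A$. We denote its error probability by $P_e(u)$, and the minimum of $P_e(u)$ over feasible designs in $\R^d$ by $P_d^*$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. For a scalar design, the MAP detector outputs $1$ where
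\begin{equation}\label{rho}
\rho_u(t)\triangleq\sum_x\mu(x)\phi(t-u\cdot x)
\end{equation}
is positive. The sign changes of $\rho_u$ are the \emph{decision boundaries}.

\section{Summary of Main Results}\label{summary}
We call a scalar design $u^*\in\prod_i(0,D_i]$ \emph{universally optimal} if it has a single decision boundary $t^*$ and the following two statements hold for every $d\ge1$. First,
\begin{equation}\label{value}
P_d^*=p_1-\sum_x\mu(x)\Phi(u^*\cdot x-t^*).
\end{equation}
Second, a feasible design $v$ attains $P_d^*$ if and only if some unit vector $\xi\in\R^d$ satisfies
\begin{equation}\label{proj}
\langle v_i,\xi\rangle=u_i^*\quad\text{for all }i.
\end{equation}

The cases are defined in Table~\ref{cases} by the single number
\begin{equation*}
\ell\triangleq\min\{L(\one),-L(\zero)\}.
\end{equation*}
In Cases~II and~III the rule is an AND if $\ell=L(\one)$ and an OR if $\ell=-L(\zero)$. Since $2\ell\le\sum_iw_i$, Cases~I--III cover every network with $N=2$.

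\begin{table}[htbp]
\caption{The Four Cases}\label{cases}
\centering
\begin{tabular}{||c||c|c||}
\hline\hline
Case&Condition&A best fusion rule\\\hline\hline
I&$\ell\le0$&constant\\\hline
II&$0<\ell\le w_N$&AND or OR of $x_1,\dots,x_N$\\\hline
III&$w_N<\ell\le w_{N-1}$&AND or OR of $x_1,\dots,x_{N-1}$\\\hline
IV&$N=3$, $\ell\ge w_1$&majority of $x_1,x_2,x_3$\\\hline\hline
\end{tabular}
\end{table}

\begin{table}[htbp]
\caption{Optimal Designs}\label{designs}
\centering
\begin{tabular}{||c||c||}
\hline\hline
Case&$u^*$\\\hline\hline
II&$u_i^*=D_i$ for all $i$\\\hline
III&$u_i^*=D_i$ for $i<N$, \ $u_N^*=\min(D_N,\tilde u_N)$\\\hline
IV&$u_i^*=\min(D_i,\tilde u_i)$ for $i=1,2,3$\\\hline\hline
\end{tabular}
\end{table}

The quantity $\tilde u_i$ in Table~\ref{designs} is defined as follows. Conditioning on $X_i=z$ leaves a network formed by the other sensors, with a new prior. At full power, its function~\eqref{rho} is a positive multiple of
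\begin{equation*}
\rho_{i,z}(t)\triangleq\sum_{x:\,x_i=z}\mu(x)\,\phi\Big(t-\sum_{j\ne i}D_jx_j\Big).
\end{equation*}
If either conditioned network is in Case~I, we set $\tilde u_i=\infty$. Otherwise, wherever $\tilde u_i$ is used, we will show that $\rho_{i,z}$ has a single sign change $t_{i,z}$, and we set
\begin{equation}\label{tilde}
\tilde u_i\triangleq t_{i,0}-t_{i,1}.
\end{equation}

\begin{theorem}\label{main}
Let the budgets be arbitrary. In Case~I, every design in every dimension has error probability $\min(p_0,p_1)$. In Cases~II--IV, the design in Table~\ref{designs} is universally optimal, and $u_i^*<D_i$ for at most one $i$.
\end{theorem}

For $N=2$ in Case~III, solving $\rho_{2,z}=0$ gives
\begin{equation}\label{two}
\tilde u_2=\frac1{D_1}\ln\frac{\mu(1,1)\,\mu(0,0)}{\mu(1,0)\,\mu(0,1)} .
\end{equation}
For two symmetric sensors and $d=1$, Theorem~\ref{main} with~\eqref{two} is the result of~\cite{STA}. The next theorem shows that Table~\ref{cases} is essentially complete.

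\begin{theorem}\label{converse}
Suppose that the $2^N$ numbers $|L(x)|$ are nonzero and distinct. If the network is in none of Cases~I--IV, then there are budgets for which $P_2^*<P_1^*$.
\end{theorem}

The hypothesis excludes finitely many hyperplanes in the variables $(L(\zero),w)$. It therefore holds for almost all source and sensor parameters, and also for almost all networks of symmetric sensors.

The last theorem treats families that reach beyond Table~\ref{cases}. Call two sensors \emph{identical}, written $i\sim j$, if $(\theta_{i,0},\theta_{i,1},D_i)=(\theta_{j,0},\theta_{j,1},D_j)$. Consider the condition
\begin{equation}\label{H}
D_i\sum_{j\not\sim i}D_j\le w_i\quad\text{for all }i.
\end{equation}

\begin{theorem}\label{further}
Suppose that the network is not in Case~I. Each of the following designs is universally optimal.
\begin{enumerate}
\item[(a)] If~\eqref{H} holds, the full power design. In particular, this applies to any number of identical sensors at any SNR.
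\item[(b)] If~\eqref{H} holds once sensor $i$ is removed, and $D_i\ge\tilde u_i$, the design $D$ with $D_i$ replaced by $\tilde u_i$.
\item[(c)] If sensors $1,\dots,N-1$ are identical (recall that $w_N\le w_1$), the design $D$ with $D_N$ replaced by $\min(D_N,\tilde u_N)$.
\item[(d)] If $N=3$, $p_1=\frac12$ and the sensors are symmetric, the maximizer over $\prod_i[0,D_i]$ of
\begin{equation*}
F(u)\triangleq\sum_x\mu(x)\Phi\big(u\cdot x-\tfrac12u\cdot\one\big).
\end{equation*}
\end{enumerate}
\end{theorem}

\section{Proof of Main Results}\label{proofs}
Theorem~\ref{cert} reduces universal optimality to finitely many inequalities at one decision boundary. Proposition~\ref{backoff} decides when a sensor should stay below its budget. We check the inequalities case by case to obtain Theorem~\ref{main}, and then for the families of Theorem~\ref{further}. Theorem~\ref{converse} follows from Proposition~\ref{obstruction} and a comparison of Gaussian tails. Proposition~\ref{highsnr} adds that no fixed dimension serves all networks.

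\subsection{Decision Boundaries}
Outside Case~I we have $\mu(\zero)<0<\mu(\one)$. If all entries of a scalar design $u$ are positive, these two terms dominate~\eqref{rho} as $t\to-\infty$ and $t\to\infty$, respectively. Hence $\rho_u$ takes both signs and has a zero.

For a scalar design $u$ and $t\in\R$, define
\begin{equation*}
\nu(x)\triangleq\mu(x)\phi(t-u\cdot x),\qquad V_i\triangleq\sum_{x:\,x_i=1}\nu(x).
\end{equation*}
The total mass of $\nu$ is $\rho_u(t)$. Order the patterns coordinatewise. A subset $U$ of a partially ordered set is an \emph{up-set} if $y\in U$ and $x\ge y$ imply $x\in U$. A signed measure is \emph{ordered} if its total mass is zero and every up-set has nonnegative mass.

We call $(u,t)$ a \emph{certificate} if $u\in\prod_i(0,D_i]$, the measure $\nu$ is ordered, and $V_i=0$ whenever $u_i<D_i$.

\begin{proposition}\label{pair}
Let $s>s'$, and let $a,a'\in\R^d$ satisfy $\|a-a'\|\le s-s'$. For every Borel set $A$,
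\begin{equation}\label{pairineq}
\frac{\Pr(a+Z\in A)}{\phi(s)}-\frac{\Pr(a'+Z\in A)}{\phi(s')}
\le\frac{\Phi(s)}{\phi(s)}-\frac{\Phi(s')}{\phi(s')}.
\end{equation}
If equality holds, then up to a null set $A=\{r:\langle r,\xi\rangle>\tau\}$, where $\|\xi\|=1$, $\langle a,\xi\rangle-\tau=s$ and $\langle a',\xi\rangle-\tau=s'$.
\end{proposition}
\begin{IEEEproof}
Let $\Delta=s-s'$ and write $\Pr(a'+Z\in A)=\Phi(b)$ with $b\in[-\infty,\infty]$. The Neyman--Pearson lemma gives
\begin{equation*}
\Pr(a+Z\in A)\le\Phi(b+\|a-a'\|)\le\Phi(b+\Delta).
\end{equation*}
The derivative in $b$ of $\Phi(b+\Delta)/\phi(s)-\Phi(b)/\phi(s')$ is
\begin{equation*}
\frac{\phi(b)}{\phi(s')}\big(e^{-\Delta(b-s')}-1\big).
\end{equation*}
So this function has its only maximum at $b=s'$, which proves~\eqref{pairineq}. Equality forces $b=s'$, $\|a-a'\|=\Delta>0$, and that $A$ is a most powerful test. By the uniqueness part of the lemma, $A$ is then the stated half-space, with $\xi=(a-a')/\Delta$.
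\end{IEEEproof}

We use the finite form of Strassen's theorem~\cite{Strassen}. Let $\pi,\pi'$ be nonnegative measures of equal mass on a finite partially ordered set, with $\pi(U)\ge\pi'(U)$ for all up-sets $U$. Then some nonnegative measure on $\{(x,y):x\ge y\}$ has marginals $\pi$ and $\pi'$.

\begin{theorem}\label{cert}
If the network is not in Case~I and $(u,t)$ is a certificate, then $u$ is universally optimal with decision boundary $t$. Moreover, $u_i=D_i$ for some $i$.
\end{theorem}
\begin{IEEEproof}
Apply Strassen's theorem to the positive and negative parts of $\nu$. We obtain a nonempty set $\Gamma$ of pairs $(x,y)$ with $x\ge y$ and $x\ne y$, and weights $\gamma_{xy}>0$, such that for every function $g$,
\begin{equation}\label{flow}
\sum_x\nu(x)g(x)=\sum_{(x,y)\in\Gamma}\gamma_{xy}\big(g(x)-g(y)\big).
\end{equation}
Take $g(x)=x_i$. If some pair in $\Gamma$ differs in coordinate $i$, then $V_i>0$, and so $u_i=D_i$. This proves the last assertion.

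Put $s_x=u\cdot x-t$. For any feasible design $v$ in $\R^d$ and any $(x,y)\in\Gamma$, it follows that
\begin{equation*}
\|v\cdot x-v\cdot y\|\le\sum_iD_i(x_i-y_i)=s_x-s_y .
\end{equation*}
Let $A$ be the MAP region of $v$, and take
\begin{equation*}
g(x)=\frac{\Pr(v\cdot x+Z\in A)-\Phi(s_x)}{\phi(s_x)} .
\end{equation*}
Proposition~\ref{pair} says that $g(x)\le g(y)$ on $\Gamma$. Since $\nu(x)=\mu(x)\phi(s_x)$, equations~\eqref{flow} and~\eqref{err} give
\begin{equation}\label{lower}
P_e(v)\ge p_1-\sum_x\mu(x)\Phi(s_x).
\end{equation}
If $\langle v_i,\xi\rangle=u_i$ for all $i$ and a unit vector $\xi$, the detector $\langle R,\xi\rangle>t$ attains this bound. This proves~\eqref{value}. Taking $v=u$ shows that $(t,\infty)$ is an optimal region for $u$, so by continuity
\begin{equation}\label{sign}
\rho_u\le0\text{ on }(-\infty,t],\qquad\rho_u\ge0\text{ on }[t,\infty).
\end{equation}
As $\rho_u$ is analytic and not identically zero, $t$ is its only sign change.

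Finally, suppose that equality holds in~\eqref{lower}. Then it holds in~\eqref{pairineq} for every pair in $\Gamma$. Thus $A$ is a half-space $\{\langle r,\xi\rangle>\tau\}$ up to a null set, and the affine function
\begin{equation*}
\chi(x)\triangleq\langle v\cdot x,\xi\rangle-\tau-s_x
\end{equation*}
vanishes at both ends of every pair. By~\eqref{flow}, every $x$ with $\mu(x)\ne0$ is such an end. In particular $\chi(\zero)=\chi(\one)=0$, so the numbers $\chi(\e_i)=\langle v_i,\xi\rangle-u_i$ sum to zero.

If $\mu(\e_i)\ne0$, then $\chi(\e_i)=0$. If $\mu(\e_i)=0$, then $\nu\ge0$ on $\{x_i=1\}$, so $V_i\ge\nu(\one)>0$. In that event $u_i=D_i$ and $\chi(\e_i)\le0$. Hence every $\chi(\e_i)$ is zero, which is~\eqref{proj}.
\end{IEEEproof}

Call sensor $i$ \emph{adjustable} if each of the two networks obtained by conditioning on $X_i$ is in Case~I or has a certificate at full power. By Theorem~\ref{cert}, $\tilde u_i$ is then well defined.

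\begin{proposition}\label{backoff}
Suppose that the network is not in Case~I and that sensor $i$ is adjustable. Then $\tilde u_i>0$, and the following hold.
\begin{enumerate}
\item[(a)] If $\tilde u_i\le D_i$, and $u$ is $D$ with $D_i$ replaced by $\tilde u_i$, then $(u,t_{i,0})$ is a certificate.
\item[(b)] If $\tilde u_i\ge D_i$, then $V_i\ge0$ for $u=D$ and every zero $t$ of $\rho_D$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
By conditional independence, there are positive functions $g_0,g_1$ such that
\begin{align*}
\rho_{i,0}&=(1-\theta_{i,1})g_1-(1-\theta_{i,0})g_0,\\
\rho_{i,1}&=\theta_{i,1}g_1-\theta_{i,0}g_0 .
\end{align*}
Suppose that $\tilde u_i$ is finite. At $t_{i,0}$ the first line gives $g_1>g_0$, so $\rho_{i,1}(t_{i,0})>0$. By~\eqref{sign} for the conditioned network, $t_{i,0}>t_{i,1}$.

In (a) we have $t_{i,0}-u_iz=t_{i,z}$ for $z=0,1$. The restriction of $\nu$ to $\{x_i=z\}$ is therefore a positive multiple of the ordered measure of the conditioned network. An up-set meets each of these two faces in an up-set. Hence $\nu$ is ordered and $V_i=0$.

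In (b), suppose that $V_i=\rho_{i,1}(t-D_i)<0$. Then $\rho_{i,0}(t)=-V_i>0$. As $\mu(\zero)<0<\mu(\one)$, the function $\mu$ takes both signs on each face, so neither conditioned network is in Case~I. By~\eqref{sign}, $t-D_i<t_{i,1}$ and $t>t_{i,0}$. This gives $D_i>\tilde u_i$, a contradiction.
\end{IEEEproof}

On measures of total mass zero, replacing $\nu(x)$ by $-\nu(\one-x)$ preserves each $V_i$ and the property of being ordered. It exchanges the sign patterns of AND and OR. When checking that $\nu$ is ordered, we may therefore treat only AND.

\subsection{Case~I: $\ell\le0$}
Here $\mu\le0$ everywhere or $\mu\ge0$ everywhere. So~\eqref{err} is minimized by $A=\emptyset$ or $A=\R^d$ for every design, and $P_e=\min(p_0,p_1)$.

\subsection{Case~II: $0<\ell\le w_N$}
Take $u=D$ and a zero $t$ of $\rho_D$. For the AND rule, $\nu\le0$ except at $\one$. A nonempty up-set $U$ contains $\one$, so $\nu(U)=-\nu(U^c)\ge0$. Thus $(D,t)$ is a certificate.

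\subsection{Case~III: $w_N<\ell\le w_{N-1}$}
Both networks obtained by conditioning on $X_N$ have an AND or OR of all their sensors as a best rule. They are in Case~I or~II, so sensor $N$ is adjustable. If $\tilde u_N\le D_N$, Proposition~\ref{backoff}(a) gives the required certificate.

Otherwise take $u=D$ and a zero $t$ of $\rho_D$, so that $V_N\ge0$ by Proposition~\ref{backoff}(b). For the AND rule, $\nu\le0$ except at $\one$ and $\one-\e_N$. Let $U$ be a nonempty up-set. If $\one-\e_N\in U$, then $\nu(U)=-\nu(U^c)\ge0$. If not, then $\one\in U\subseteq\{x_N=1\}$, and so $\nu(U)\ge V_N\ge0$. Thus $(D,t)$ is a certificate.

\subsection{Case~IV: $N=3$ and $\ell\ge w_1$}
Fixing one vote turns the majority into an AND or an OR, so all three sensors are adjustable. If $\tilde u_i<D_i$, Proposition~\ref{backoff}(a) gives a certificate. This happens for at most one $i$, because~\eqref{proj} allows only one optimal scalar design with positive entries.

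If it happens for no $i$, take $u=D$ and a zero $t$ of $\rho_D$. Then $V_1,V_2,V_3\ge0$. Given an up-set $U$, count its patterns with exactly two ones.
\begin{itemize}
\item If there is at most one, then $U$ has no pattern with fewer than two ones, so $\nu(U)\ge0$.
\item If there are two, they share a coordinate $i$ equal to one. Then $U$ is $\{x_i=1\}$, possibly with $\e_i$ removed, so $\nu(U)\ge V_i\ge0$.
\item If there are three, then $\nu(U)=-\nu(U^c)\ge0$.
\end{itemize}
Thus $(D,t)$ is a certificate. With Theorem~\ref{cert}, this completes the proof of Theorem~\ref{main}.

\subsection{Other Fusion Rules}
We now prove Theorem~\ref{further}. Take $u=D$, and partition the sensors into groups of identical sensors. Let $k=(k_c)$ list the number of ones in each group $c$, and let $\bar\nu(k)$ be the total $\nu$-mass of the patterns with counts $k$.

We claim that $\nu$ is ordered whenever $\bar\nu$ is. For an up-set $U$, let $g(k)$ be the fraction of the patterns with counts $k$ that lie in $U$. Order each group uniformly at random and set its first $k_c$ bits to one. This produces a uniform pattern with counts $k$, and the pattern increases with $k$. So $g$ is nondecreasing, and is a nonnegative combination of indicators of up-sets. Since $\nu(x)$ depends only on the counts, $\nu(U)=\sum_k\bar\nu(k)g(k)\ge0$, as claimed.

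\begin{proposition}\label{holley}
Let the groups be the classes of $\sim$. If~\eqref{H} holds and $\rho_D(t)=0$, then $\bar\nu$ is ordered.
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{appA}.
\end{IEEEproof}

\subsubsection{Parts (a) and (b)}
Proposition~\ref{holley} gives a certificate at full power, which proves (a). Condition~\eqref{H} does not involve the prior. So in (b) sensor $i$ is adjustable, and Proposition~\ref{backoff}(a) applies.

\subsubsection{Part (c)}
Sensor $N$ is adjustable for the same reason, and (b) covers $D_N\ge\tilde u_N$. Otherwise take $u=D$ and a zero $t$ of $\rho_D$, so that $V_N\ge0$. Use the groups $\{1,\dots,N-1\}$ and $\{N\}$. The sign of $\bar\nu(k,z)$ is that of $\bar L(k,z)\triangleq L(\zero)+kw_1+zw_N$. Every up-set has the form $U=U_0\cup U_1$, where
\begin{equation*}
U_0=\{(k,0):k\ge a\},\quad U_1=\{(k,1):k\ge b\},\quad b\le a .
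\end{equation*}
Either $\bar\nu\ge0$ throughout $U_1$, or $\bar\nu(k,1)<0$ for all $k<b$, in which case $\bar\nu(U_1)\ge V_N$. So $\bar\nu(U_1)\ge0$, and we are done if $\bar\nu\ge0$ throughout $U_0$.

If not, then $\bar L(a,0)<0$. Every $(k,z)\notin U$ has $k\le a-1$, and so
\begin{equation*}
\bar L(k,z)\le\bar L(a,0)-w_1+w_N<0 .
\end{equation*}
Hence $\bar\nu(U)=-\bar\nu(U^c)\ge0$, and $(D,t)$ is a certificate.

\subsubsection{Part (d)}
Let $u$ be any maximizer of $F$, and let $t=\frac12u\cdot\one$. By symmetry $\nu(\one-x)=-\nu(x)$. So $\nu$ has total mass zero, and $\partial F/\partial u_i=V_i$.

The two measures $m_h(x)\phi(t-u\cdot x)$, $h=0,1$, have a common mass $C>0$. If $u_i=0$, conditional independence gives $V_i=C(\theta_{i,1}-\theta_{i,0})>0$, contradicting maximality. Hence $u_i>0$ and $V_i\ge0$ for all $i$, with $V_i=0$ when $u_i<D_i$.

Here $L(x)=\sum_iw_i(x_i-\frac12)$. If $w_1\le w_2+w_3$, the majority is a best rule, and the count in Case~IV shows that $\nu$ is ordered. Otherwise $\nu(1,y)>0$ for all $y\in\{0,1\}^2$. Let $\eta(y)=\nu(0,y)+\nu(1,y)$, which changes sign when $y$ is complemented. The four nontrivial up-sets of $\{0,1\}^2$ have $\eta$-masses $V_2$, $V_3$ and (twice) $\frac12(V_2+V_3)$, so $\eta$ is ordered. For an up-set $U$ of patterns,
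\begin{equation*}
\nu(U)\ge\eta(\{y:(0,y)\in U\})\ge0 .
\end{equation*}
Thus $(u,t)$ is a certificate, and the maximizer is unique by~\eqref{proj}. Theorem~\ref{further} is proved.

\subsection{Networks Outside Cases~I--IV}
Assume the hypotheses of Theorem~\ref{converse}. Split the sensors into a set $J$, one further sensor $i$, and the set $K$ of the remaining ones. Write patterns accordingly as $(x_J,z,y)$. The patterns with given $(z,y)$ form a \emph{cluster}. A cluster is \emph{mixed} if $\mu$ takes both signs on it, and \emph{pure} otherwise. For $a\in[-1,1]^J$ put
\begin{equation*}
\varrho^a_{z,y}(r)\triangleq\sum_{x_J}\mu(x_J,z,y)\,\phi(r-a\cdot x_J).
\end{equation*}

\begin{proposition}\label{obstruction}
One can choose $J\ne\emptyset$ and $i\notin J$ such that:
\begin{enumerate}
\item[(i)] on each mixed cluster, the best fusion rule is the AND or the OR of all the bits in $J$;
\item[(ii)] for some $y$, the clusters $(0,y)$ and $(1,y)$ are both mixed;
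\item[(iii)] for each $s\in\R$ there are $y$ and $r$ such that $\varrho^{\one}_{0,y}(r)\,\varrho^{\one}_{1,y}(r-s)<0$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{appB}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{converse}]
Set $D_j=1$ for $j\in J$. Let $\psi(\alpha,\beta)=\alpha_++\beta_+-(\alpha+\beta)_+$. This equals $\min(|\alpha|,|\beta|)$ if $\alpha\beta<0$, and is zero otherwise. Define
\begin{align*}
B(a)&\triangleq p_1-\sum_{z,y}\int\big(\varrho^a_{z,y}(r)\big)_+\,dr,\\
G(a,s)&\triangleq\sum_y\int\psi\big(\varrho^a_{0,y}(r),\varrho^a_{1,y}(r-s)\big)\,dr .
\end{align*}
Both are continuous and are unchanged by $(a,s)\mapsto(-a,-s)$. Consider a scalar design with $u_J=a$ and $u_i=s$. Since $P_e(u)=p_1-\int(\rho_u)_+$ and the positive part is subadditive,
\begin{equation}\label{genie}
P_e(u)\ge B(a)+G(a,s),
\end{equation}
whatever the sensors in $K$ send.

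A pure cluster contributes a constant to $B$. By (i), conditioning on a mixed cluster gives a network in Case~II. By (ii) and Theorem~\ref{main}, $B$ is therefore minimized exactly at $a=\pm\one$.

We claim that for all large $M$,
\begin{equation}\label{gap}
\min_{a\in[-1,1]^J,\,|s|\le M}\big(B(a)+G(a,s)\big)>B(\one)+Q(M/2).
\end{equation}
If not, there are $M_n\to\infty$, $a_n$ and $|s_n|\le M_n$ with $B(a_n)\to B(\one)$ and $G(a_n,s_n)\le Q(M_n/2)$. Passing to a subsequence and changing signs, we may assume that $a_n\to\one$. A finite limit point $s$ of $(s_n)$ would satisfy $G(\one,s)=0$, contrary to (iii). So $|s_n|\to\infty$. We treat a subsequence with $s_n\to+\infty$; for $s_n\to-\infty$, interchange the two clusters below.

Take $y$ from (ii), and let $\delta_n=a_n\cdot\one$. Both clusters have $\mu>0$ at $x_J=\one$ and $\mu<0$ at $x_J=\zero$. These terms dominate the two tails, uniformly over $a\in[\frac34,1]^J$. So there are $c,r_0>0$ such that, for large $n$ and $z=0,1$,
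\begin{align*}
\varrho^{a_n}_{z,y}(r)&\ge c\,\phi(r-\delta_n)&&\text{if }r\ge r_0,\\
\varrho^{a_n}_{z,y}(r)&\le-c\,\phi(r)&&\text{if }r\le-r_0 .
\end{align*}
Let $r$ be within $\frac18$ of $(s_n+\delta_n)/2$. For large $n$ we have $r\ge r_0$, $r-s_n\le-r_0$ and $\delta_n\ge\frac34$. Both $|r-\delta_n|$ and $|r-s_n|$ are then at most $M_n/2-\frac14$. Therefore
\begin{equation*}
G(a_n,s_n)\ge\frac c4\,\phi\Big(\frac{M_n}2-\frac14\Big)
=\frac c4\,e^{\frac{M_n}8-\frac1{32}}\,\phi\Big(\frac{M_n}2\Big).
\end{equation*}
Since $Q(r)\le\phi(r)$ for $r\ge1$, this exceeds $Q(M_n/2)$ for large $n$. The contradiction proves~\eqref{gap}.

Fix such an $M$ and set $D_i=M$. In the plane, give each sensor in $J$ the vector $(1,0)$ and give sensor $i$ the vector $(0,M)$. Give the $k$th sensor of $K$ the vector $(0,2^kM')$, with a budget to match. From the second coordinate of $R$, the receiver recovers $(z,y)$ with error probability at most $Q(M/2)+o(1)$ as $M'\to\infty$. It then outputs $1$ if $\varrho^{\one}_{z,y}$ is positive at the first coordinate. With the true $(z,y)$, this test errs with probability $B(\one)$. So
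\begin{equation*}
P_2^*\le B(\one)+Q(M/2)+o(1).
\end{equation*}
The lower bound on $P_1^*$ from~\eqref{genie} and~\eqref{gap} does not depend on $M'$. Hence $P_2^*<P_1^*$ for large $M'$.
\end{IEEEproof}

\subsection{High SNR Behaviour}
The gain found above may be very small. The next result exhibits a large one, measured by the rate of approach to $P_{\rm cen}\triangleq p_1-\sum_x\mu(x)_+$. This is the error probability when the sensor bits are known exactly.

\begin{proposition}\label{highsnr}
Take $N=2n$ symmetric sensors, two with each of the reliabilities $1,2,4,\dots,2^{n-1}$. Let $p_1/p_0=e^{-1/2}$ and let all $D_i=M$. With $\kappa_d\triangleq n/(2^{n/d}-1)$,
\begin{align*}
P_d^*-P_{\rm cen}&\ge2\min_x|\mu(x)|\;Q(\kappa_dM/2),\\
P_N^*-P_{\rm cen}&\le N\,Q(M/2).
\end{align*}
In particular, if $d<n/\log_2(n+1)$, then $P_d^*>P_N^*$ for all large $M$.
\end{proposition}
\begin{IEEEproof}
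Divide the sensors into two halves with the same list of reliabilities. Read their bits as integers $\alpha,\beta\in\{0,\dots,2^n-1\}$. Then $L=\alpha+\beta-2^n+\frac12$, which is never zero. Let $f$ be the best fusion rule. By~\eqref{err}, the error probability of a decision $\hat X$ exceeds $P_{\rm cen}$ by
\begin{equation*}
\sum_x|\mu(x)|\Pr(\hat X\ne f(x)\mid x).
\end{equation*}
Orthogonal signaling with bitwise decoding gives the upper bound.

In $\R^d$, the $2^n$ sums sent by the first half lie in a ball of radius $nM/2$. If $\delta$ is their least pairwise distance, comparing volumes gives $2^n\delta^d\le(nM+\delta)^d$. So some labels $\alpha>\alpha'$ have sums within $\kappa_dM$ of each other. For $\beta=2^n-1-\alpha'$ we have $f(\alpha,\beta)=1$ and $f(\alpha',\beta)=0$. The conditional probabilities of $\hat X\ne f$ for these two patterns add up to at least $2Q(\kappa_dM/2)$, which gives the lower bound. The stated condition on $d$ is $\kappa_d<1$.
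\end{IEEEproof}

For these networks, the exponential rate in $M^2$ is smaller in one dimension than in $N$ dimensions by a factor of at least $(2^n-1)^2/n^2$.

\section{Comparisons and Examples}\label{examples}
\subsection{Comparison to Orthogonal Signaling}
Let $N\ge2$, and consider a network in Cases~II--IV or covered by Theorem~\ref{further}. By Theorem~\ref{cert}, $u_i^*=D_i$ for some $i$. By~\eqref{proj}, any optimal design $v$ has $v_i=D_i\xi$, so $\langle v_i,v_j\rangle=D_iu_j^*>0$ for all $j$. Every orthogonal design is therefore strictly suboptimal. For two sensors outside Case~I, this holds at every SNR.

\subsection{The Optimal Rotation Angle}
Take two symmetric sensors with $\epsilon_1<\epsilon_2$ and a uniform source. This is Case~III, with $D_i=2\sqrt{P_i^{\max}}/\sigma$. By~\eqref{proj} and~\eqref{two}, two antipodal planar constellations using their whole budgets are optimal exactly when the angle $\vartheta$ between them satisfies
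\begin{equation*}
\cos\vartheta=\min\bigg\{1,\ \frac{N_0}{4\sqrt{P_1^{\max}P_2^{\max}}}\ln\frac{1-\epsilon_1-\epsilon_2}{\epsilon_2-\epsilon_1}\bigg\}.
\end{equation*}
This is the angle in~\cite[Eq.~(15)]{NOMA}. The upper bound in~\cite[Eq.~(16)]{NOMA} is thus the exact minimum over all binary constellations in all dimensions.

\subsection{Three Equally Reliable Sensors}
Take a uniform source and three symmetric sensors with a common $\epsilon$, and let $D_1=D_2=M$. This is Case~IV. With $\lambda=\frac1{\epsilon(1-\epsilon)}-1$, the function $\rho_{3,0}(t)$ is proportional to
\begin{equation*}
\phi(t-2M)-2\phi(t-M)-\lambda\phi(t).
\end{equation*}
Also $t_{3,1}=2M-t_{3,0}$ by symmetry. Solving a quadratic in $e^{M(t-M)}$ gives
\begin{equation*}
\tilde u_3=\frac2M\ln\Big(e^{M^2/2}+\sqrt{e^{M^2}+\lambda}\Big).
\end{equation*}
For $\epsilon=0.1$ and $M=2$, this is about $2.74$. In one dimension the third sensor should not exceed this amplitude, although it is as reliable as the other two.

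\subsection{Sharpness of the Low SNR Condition}
Take $N\ge2$ symmetric sensors. Fix $p_1$, $\epsilon_N$ and $D$, and let $\epsilon_1,\dots,\epsilon_{N-1}\to0$. The inequalities in~\eqref{H} eventually hold for all $i<N$. With $S=\sum_{j<N}D_j$, the function $\rho_{N,z}(t)$ tends to
\begin{equation*}
\Pr(X=1,X_N=z)\phi(t-S)-\Pr(X=0,X_N=z)\phi(t),
\end{equation*}
so $\tilde u_N\to w_N/S$. If $D_NS>w_N$, Theorem~\ref{further}(b) shows that full power is eventually strictly suboptimal. Hence $w_i$ in~\eqref{H} cannot be replaced by $cw_i$ with $c>1$, for any $N\ge2$.

\section{Conclusions and Future Work}\label{concl}
For two conditionally independent binary sensors, the binary constellation problem is now solved in every dimension, and extra dimensions bring no gain. For more sensors and almost all source and sensor parameters, one dimension is optimal at all budgets exactly in the four cases of Table~\ref{cases}. It is also optimal for identical sensors with equal budgets, and under condition~\eqref{H}.

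Two questions remain. We do not know the optimal design when no certificate exists. We also do not know how many dimensions an optimal design can need: $N$ always suffice, since the $u_i$ span at most $N$ dimensions, while Proposition~\ref{highsnr} shows that order $N/\log N$ can be necessary.

\appendices
\section{Proof of Proposition~\ref{holley}}\label{appA}
We apply Holley's coupling argument~\cite{Holley} to the counts. Let group $c$ have size $n_c$ and parameters $\theta_{c,h}$, $w_c$ and $D_c$. Let $o_{c,h}=\theta_{c,h}/(1-\theta_{c,h})$ and $S(k)=\sum_cD_ck_c$. Since $\rho_D(t)=0$, the measure $\bar\nu$ is a positive multiple of $\pi_1-\pi_0$, where $\pi_h$ is the probability measure
\begin{equation*}
\pi_h(k)\propto\phi\big(t-S(k)\big)\prod_c\binom{n_c}{k_c}o_{c,h}^{k_c}.
\end{equation*}
Consider the continuous time Markov chain in which $k_c$ drops by one at rate $1$ if $k_c>0$, and rises by one at rate
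\begin{equation*}
b_{h,c}(k)=\frac{n_c-k_c}{k_c+1}\,o_{c,h}\,e^{D_c(t-S(k))-D_c^2/2}.
\end{equation*}
For $k_c<n_c$ this rate equals $\pi_h(k+\e_c)/\pi_h(k)$. The chain is irreducible, and by detailed balance its stationary law is $\pi_h$.

If $k\ge k'$ and $k_c=k_c'<n_c$, then~\eqref{H} gives
\begin{align*}
\ln\frac{b_{1,c}(k)}{b_{0,c}(k')}&=w_c-D_c\big(S(k)-S(k')\big)\\
&\ge w_c-D_c\sum_{c'\ne c}n_{c'}D_{c'}\ge0 .
\end{align*}
Start the chains for $h=1$ and $h=0$ in the same state, and denote their states by $k$ and $k'$. In coordinates with $k_c>k_c'$, let them move independently. In coordinates with $k_c=k_c'$, let them drop together and rise together at rate $b_{0,c}(k')$, and let $k_c$ rise alone at the remaining rate $b_{1,c}(k)-b_{0,c}(k')$. Every move preserves $k\ge k'$. Letting time tend to infinity gives $\pi_1(U)\ge\pi_0(U)$ for every up-set $U$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{obstruction}}\label{appB}
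Since $L$ never vanishes, the best fusion rule $f$ is unique. It is monotone and not constant. Let $T$ be the set of sensors on which it depends.

We use the following observation twice. Suppose that, for some $y$, one of the clusters $(0,y)$, $(1,y)$ is pure and $f(\cdot,0,y)\ne f(\cdot,1,y)$. The function $\varrho^{\one}$ of the pure cluster has a strict constant sign. The other cluster is mixed, or pure of the opposite sign, so its function takes the opposite sign somewhere. Hence (iii) holds.

\emph{1) The rule $f$ is not symmetric in the bits of $T$.} Then some transposition of two sensors $i,j\in T$ changes $f$. Take $J=\{j\}$, naming the two sensors so that $f(1,0,y)=1$ and $f(0,1,y)=0$ for some $y$. Property (i) is automatic when $|J|=1$. Monotonicity gives $f(x_j,z,y)=x_j$ for both values of $z$, which is (ii). Since $i\in T$, there is a $y'$ with $f(\cdot,0,y')\ne f(\cdot,1,y')$. Only one monotone function of one bit is nonconstant, so one of these two clusters is pure. This gives (iii).

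In the remaining situations, $f=1$ exactly when at least $k$ of the $n=|T|$ bits in $T$ equal one, for some $1\le k\le n$.

\emph{2) We have $n\ge4$ and $2\le k\le n-1$.} Let $J$ consist of two sensors of $T$, and let $i$ be a third. Symmetry gives (i). The number $|y|$ of ones that $y$ has in $T$ can be any of $0,\dots,n-3$. For $|y|=k-2$ the two clusters carry an AND and an OR, which gives (ii). If $k\ge3$, then $|y|=k-3$ gives a pure cluster and an AND. If $k=2$, then $|y|=1$ gives an OR and a pure cluster. Either way (iii) holds.

\emph{3) The rule is an AND or OR of the bits in $T$, or a majority of three.} An AND or OR with $n\ge N-1$ would give $\ell\le w_{N-1}$, and a majority with $N=3$ would give Case~IV. So $n\le N-2$ for an AND or OR, and $N\ge4$ for a majority.

Take $J=\{j\}$ with $j\in T$, and take $i\notin T$. There are two different values $y,y'$ at which $f=x_j$ for both $z$. For an AND or OR they differ in a second sensor outside $T$. For a majority they give the other two voters the bits $01$ and $10$. So (i) and (ii) hold.

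For each of these four clusters, $\varrho^{\one}$ passes from negative to positive at a single point. For the cluster $(z,y)$ this point is $\frac12+\ln\big(-\mu(0,z,y)/\mu(1,z,y)\big)$. If (iii) fails for some $s$, it follows that
\begin{equation}\label{cross}
e^s=\frac{\mu(0,0,y)\,\mu(1,1,y)}{\mu(1,0,y)\,\mu(0,1,y)},
\end{equation}
and that the same holds for $y'$. Put $\alpha=e^{w_j}$, $\beta=e^{w_i}$, $\lambda=e^{L(0,0,y)}$ and $\lambda'=e^{L(0,0,y')}$. We have $\mu=m_0(e^L-1)$, and $m_0$ is a product over the sensors. So the right side of~\eqref{cross} is
\begin{equation*}
\frac{(\lambda-1)(\alpha\beta\lambda-1)}{(\alpha\lambda-1)(\beta\lambda-1)}
=1+\frac{(\alpha-1)(\beta-1)}{\alpha+\beta-\alpha\beta\lambda-1/\lambda}.
\end{equation*}
Its values at $\lambda$ and $\lambda'$ agree only if $\lambda=\lambda'$ or $\alpha\beta\lambda\lambda'=1$. These equations say that $L(0,0,y)=L(0,0,y')$ or $L(1,1,y)=-L(0,0,y')$. Both are excluded because the numbers $|L(x)|$ are distinct. Hence (iii) holds. \hfill$\blacksquare$

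\end{document}
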